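# A Short Proof that Winnow Is Not an Efficient PAC Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Servedio proved that no choice of start vector, promotion factor and threshold makes Littlestone's Winnow algorithm an efficient PAC learner for positive linear threshold functions. We give a short, self-contained proof of this theorem. The hard distribution is supported on fewer than $n$ examples, each containing three ones. To classify them correctly Winnow must put certain pairs of weights in the right order, and this forces its update counts to grow like the Fibonacci numbers. The proof uses no specifying sets and no estimates on the weights or the promotion factor. It applies to every quasi-additive algorithm.

## 1 INTRODUCTION

Littlestone's Winnow algorithm [3] learns a linear threshold function by rescaling its weights after each mistake. It makes very few mistakes on targets such as sparse disjunctions, but Maass and Turán [4] showed by counting that some boolean threshold functions force it to make exponentially many.

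Such a mistake bound does not rule out efficient learning in Valiant's PAC model [11], where the examples are random and the hypothesis need only be approximately correct. Schmitt [8] showed that the Perceptron algorithm is inefficient in this model. For Littlestone's rules he proved an exponential lower bound under a different criterion, *order identification*, and left the PAC question open. Servedio settled it in Theorem 1 of [9] (see also the journal version [10]): Winnow is not an efficient PAC learning algorithm for positive threshold functions, however its parameters are set.

The proof in [9] constructs a target that is determined, among all threshold functions, by $O(n)$ examples. In every positive representation of this target, one ratio of weights is exponentially large and another is exponentially close to 1. The second ratio forces the promotion factor to be nearly 1, and the first then takes exponentially long to reach.

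In this paper we count updates instead of estimating weights. Our examples form a chain of levels, each with a pair of weights that must be put in order. An update at one level helps that level's pair and sets back the two preceding pairs by the same amount. Each level therefore needs more updates than the next two together. Section 3 turns this into a proof of Servedio's theorem for all parameter settings, and Section 4 extends it to other update rules.

## 2 PRELIMINARIES

A function $c:\{0,1\}^n\to\{-1,1\}$ is a *threshold function* if, for some $u\in R^n$ and $\tau\in R$, it equals 1 exactly when $u\cdot x\ge\tau$. It is *positive* if all coordinates of $u$ can be taken positive. We write $w(i)$ for the $i$-th coordinate of a vector $w$. We identify an example $x$ with the set of coordinates where it equals 1, so that $w\cdot x=\sum_{i\in x}w(i)$. Let $\phi=(1+\sqrt5)/2$.

### 2.1 WINNOW

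The algorithm $Winnow(w^I,\alpha,\theta)$ has a positive start vector $w^I$, a promotion factor $\alpha>1$ and a threshold $\theta>0$, all of which may depend on $n$. It begins with $w=w^I$ and predicts 1 on $x$ exactly when $w\cdot x\ge\theta$. Each mistake causes an *update*:

- if the misclassified example $x$ is positive, then $w(i)$ is multiplied by $\alpha$ for every $i\in x$;
- if it is negative, then $w(i)$ is divided by $\alpha$ for every $i\in x$.

### 2.2 ON-LINE ALGORITHMS IN THE PAC MODEL

In the PAC model the examples are drawn independently from a distribution $\mathcal D$ and labelled by a target $c$. The *error* of a hypothesis $h$ is $\Pr_{x\in\mathcal D}[h(x)\ne c(x)]$. For every target in its class, every $\mathcal D$ and all $0<\epsilon,\delta<1$, an efficient PAC learning algorithm must reach error at most $\epsilon$ within $\mathrm{poly}(n,\frac1\epsilon,\frac1\delta)$ examples, with probability at least $1-\delta$. Winnow updates at most once per example, so it suffices to bound the number of updates from below.

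## 3 WINNOW NEEDS EXPONENTIALLY MANY EXAMPLES

We prove Servedio's theorem in the following form.

**Theorem 1** *Let $n\ge4$ and let $w^I\in R^n$ be positive. There are a positive threshold function $c$ and a distribution $\mathcal D$ on $\{0,1\}^n$ such that the following holds for all $\alpha>1$ and $\theta>0$. On any sequence of examples from the support of $\mathcal D$, labelled by $c$, the hypothesis of $Winnow(w^I,\alpha,\theta)$ has error greater than $1/n$ as long as fewer than $\phi^{\lfloor n/2\rfloor-2}$ updates have been made.*

Take $\epsilon=1/n$. For any polynomial $p$ and all large $n$, Winnow then has probability zero of reaching error at most $\epsilon$ in $p(n,\frac1\epsilon)$ steps. This gives Theorem 1 of [9].

### 3.1 A SMALL SAMPLE THAT ORDERS THE WEIGHTS

Let $m=\lfloor n/2\rfloor-1$. Choose $m$ disjoint pairs of coordinates, and name the members of the $j$-th pair $a_j$ and $b_j$ so that

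$$w^I(b_j)\le w^I(a_j)\qquad(1\le j\le m).\tag{1}$$

Choose two further coordinates and give each of them two names, $a_0=b_0$ and $a_{-1}=b_{-1}$. The sample $S$ consists of the examples

$$P_j=\{b_j,\,a_{j-1},\,a_{j-2}\},\qquad N_j=\{a_j,\,b_{j-1},\,b_{j-2}\}\qquad(1\le j\le m),$$

with each $P_j$ labelled positive and each $N_j$ labelled negative.

**Lemma 1** *Some positive threshold function $c$ classifies all of $S$ correctly.*

**Proof:** Let $A=2^{m+1}$. Put $u(b_j)=A+2^j$ and $u(a_j)=A-2^j$ for $1\le j\le m$, and give every other coordinate weight $A$. Then $u$ is positive, and

$$u\cdot P_j-3A\;=\;3A-u\cdot N_j\;\ge\;2^j-2^{j-1}-2^{j-2}\;>\;0.$$

So the function $u\cdot x\ge3A$ works. ■

**Lemma 2** *If $w\cdot x\ge\theta$ classifies all of $S$ correctly, then $w(b_j)>w(a_j)$ for $1\le j\le m$.*

**Proof:** Let $d_j=w(b_j)-w(a_j)$, so that $d_{-1}=d_0=0$. From $w\cdot P_j\ge\theta>w\cdot N_j$ we get $d_j>d_{j-1}+d_{j-2}$. By induction, $d_j>0$ for $1\le j\le m$. ■

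### 3.2 ORDERING THE WEIGHTS TAKES EXPONENTIALLY MANY UPDATES

**Proof of Theorem 1:** Let $c$ be given by Lemma 1 and let $\mathcal D$ be uniform on $S$. Suppose that at some moment Winnow's hypothesis $w\cdot x\ge\theta$ has error at most $1/n$. Since $|S|<n$, it classifies all of $S$ correctly.

Let $M_j$ be the number of updates made so far on $P_j$ or $N_j$, and put $M_{m+1}=M_{m+2}=0$. Fix $1\le j\le m$ and consider the ratio $w(b_j)/w(a_j)$.

- An update on $P_j$ multiplies the numerator by $\alpha$, and one on $N_j$ divides the denominator by $\alpha$. Either way the ratio is multiplied by $\alpha$.
- An update on $P_{j+1}$ or $P_{j+2}$ multiplies the denominator by $\alpha$, and one on $N_{j+1}$ or $N_{j+2}$ divides the numerator by $\alpha$. Either way the ratio is divided by $\alpha$.

No other example in $S$ contains $a_j$ or $b_j$. Lemma 2 and (1) therefore give

$$1\;<\;\frac{w(b_j)}{w(a_j)}\;=\;\frac{w^I(b_j)}{w^I(a_j)}\,\alpha^{M_j-M_{j+1}-M_{j+2}}\;\le\;\alpha^{M_j-M_{j+1}-M_{j+2}}.$$

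Since $\alpha>1$, it follows that

$$M_j>M_{j+1}+M_{j+2}\qquad(1\le j\le m).\tag{2}$$

The $M_j$ are integers, so $M_m\ge1$ and, if $m\ge2$, also $M_{m-1}\ge2>\phi$. As $\phi^2=\phi+1$, downward induction gives $M_j\ge\phi^{m-j}$. Hence Winnow has made at least $M_1\ge\phi^{m-1}=\phi^{\lfloor n/2\rfloor-2}$ updates. ■

We also recover the explicit mistake bound noted in [9]. If $S$ is presented repeatedly, every pass contains a mistake until at least $\phi^{m-1}$ mistakes have occurred.

### 3.3 COMPARISON WITH PREVIOUS WORK

Several ingredients above are borrowed. The use of a uniform distribution on a small sample to force consistency is due to Pitt and Valiant [7] and also appears in [9]. From [9] we take the ideas of naming the variables according to their initial weights and of tracking weight ratios as powers of $\alpha$. Recursive inequalities like those of Lemma 2 are classical in threshold logic [6], and a similar triangular sample gives the textbook lower bound for Perceptron [5]. The insight that merely ordering the weights can take exponentially long is Schmitt's [8].

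The step that we have not seen elsewhere is (2), which derives a recurrence for the *update counts* from the order of the weights alone. It removes the need for the following parts of the proof in [9]:

- the lower bound on the coefficients of a nested function (Lemma 2 there);
- four results on specification numbers quoted from Anthony, Brightwell and Shawe-Taylor [1], and their application to the target (Lemmas 3 and 4);
- the proof that two coefficients must be nearly equal (Lemma 5);
- the argument that $\alpha$ must be nearly 1, which for a general start vector uses several permuted copies of the target.

Our target and distribution depend only on the comparisons (1), so the bound holds even if $\alpha$ and $\theta$ are tuned to them. Some dependence on $w^I$ is unavoidable, since Winnow could otherwise start at a representation of the target.

The theorem in [9] states no rate, and the rates given by the two proofs differ. The proof there gives $\Omega(n\phi^n)$ updates at $\epsilon=1/(5n-7)$, while ours gives $\Omega(\phi^{n/2})$ at $\epsilon=1/n$. The earlier bound is larger as a function of $n$, and ours is larger as a function of $1/\epsilon$.

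## 4 QUASI-ADDITIVE ALGORITHMS NEED EXPONENTIALLY MANY EXAMPLES

A *quasi-additive* algorithm, in the sense of Grove, Littlestone and Schuurmans [2], maintains a vector $z\in R^n$, initially $z^I$. For a fixed rate $\eta>0$, it adds $\eta x$ to $z$ after a mistake on a positive example $x$ and subtracts $\eta x$ after a mistake on a negative one. It predicts according to $w\cdot x\ge\theta$, where $w(i)=f(z(i))$. We require only that $f$ be nondecreasing, and we allow $f$ and $\theta$ to change between trials. Winnow has $f(s)=\alpha^s$, Perceptron has $f(s)=s$, and the $p$-norm algorithms have $f(s)=\mathrm{sign}(s)|s|^{p-1}$.

**Theorem 2** *Let $n\ge4$ and $z^I\in R^n$. There are a positive threshold function $c$ and a distribution $\mathcal D$ on which every quasi-additive algorithm started at $z^I$ needs at least $\phi^{\lfloor n/2\rfloor-2}$ updates to reach error at most $1/n$.*

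**Proof:** Define $S$, $c$, $\mathcal D$ and $M_j$ as before, with $z^I$ in place of $w^I$ in (1). If the error is at most $1/n$, then Lemma 2 and the monotonicity of $f$ give $z(b_j)>z(a_j)$ for $1\le j\le m$. Counting updates as before,

$$0\;<\;z(b_j)-z(a_j)\;=\;z^I(b_j)-z^I(a_j)+\eta\,(M_j-M_{j+1}-M_{j+2}).$$

Since $z^I(b_j)\le z^I(a_j)$, we obtain (2), and the bound follows. ■

## 5 CONCLUSION

Winnow's inefficiency in the PAC model follows from one recurrence, read in two directions. Read upward, it forces the order of the weights. Read downward, it forces exponentially many updates.

Our argument uses a specially chosen distribution and an error parameter that tends to zero. It does not address Winnow under the uniform distribution on $\{0,1\}^n$, a question raised in [9]. We also do not know whether counting updates can give a superpolynomial lower bound when $\epsilon$ is a constant.
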